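# Tight Bounds for Rent-or-Buy with a Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a random sample of the input helps in the online rent-or-buy (Bahncard) problem. A traveler pays for trips as they arrive, and may buy a unit-price card that multiplies fares by $\beta$ for a limited time. Each trip costs at most $c$ and is disclosed in advance with probability $\varepsilon$. Zhu, Gollapudi, and Panigrahi (2026) gave an algorithm whose competitive ratio tends to $3/2$ as $c\to0$, and asked whether the limit can be $1$ on all instances. We show that it can, and we find the optimal rate. For all values of the parameters, the best competitive ratio is
$$1+\Theta\Big((1-\beta)\min\Big\{1-\varepsilon,\ \sqrt{(1-\beta)\,c\,(1-\varepsilon)/\varepsilon}\Big\}\Big),$$
which in particular is $1+O(\sqrt{c/\varepsilon})$. The upper bound is achieved deterministically in near-linear time. The lower bound holds for randomized algorithms, even when all trips cost the same.

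## 1. Introduction

Competitive analysis assumes that an online algorithm knows nothing about the future, although data about the future is often available. Learning-augmented algorithms try to turn such data into provable gains. One of the weakest forms of advice is a random sample of the requests, shown before the online process starts. Samples are known to help in selection, matching, network design, covering, and allocation problems (Kaplan et al., 2020; 2022; Argue et al., 2022; Hebbar et al., 2026; Faw et al., 2026).

This paper concerns rent-or-buy problems. In ski rental, one either pays for each trip or makes a single purchase that covers all remaining trips. The Bahncard problem (Fleischer, 2001) makes this choice a recurring one: a card expires after a fixed time, fares vary, and a covered trip still costs a $\beta$-fraction of its fare. Without advice, the optimal deterministic ratio is $2-\beta$.

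Zhu et al. (2026) introduced the Bahncard problem with a sample, in which each trip is disclosed independently with probability $\varepsilon$. Let $c$ bound the fare of a trip in units of the card price. Their main theorem (Theorem 5.1 there) gives a ratio of $\frac32(1+\phi+c^{1/5})$, where $\phi\to0$ as $c\to0$. When $\varepsilon$ also vanishes, they state the limit $3/2$ under the condition $c/\varepsilon^5\to0$. Their second algorithm approaches ratio $1$, provided that all fares lie in $[\alpha c,c]$ for a fixed $\alpha>0$. To our knowledge, these are the best previous bounds, and no lower bound was known.

### 1.1. Our Contributions

Our bounds are expressed through one quantity,
$$\gamma:=\min\Big\{1-\varepsilon,\ \ 2\sqrt{(1-\beta)\,c\,(1-\varepsilon)/\varepsilon}\Big\}. \tag{1}$$
The main result, Theorem 5.1, is a deterministic algorithm with competitive ratio
$$1+(1-\beta)\cdot\frac{\gamma}{1-\gamma}$$
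on every instance, with no additive constant. This improves the limit $3/2$ to $1$ without restricting the fares. It also reduces the error term from order $c^{1/5}$ to order $\sqrt c$, and relaxes the condition $c/\varepsilon^5\to0$ to $c/\varepsilon\to0$. Moreover, the ratio is at most $1/\varepsilon$ however large the fares are.

We match this with a lower bound of $1+(1-\beta)\gamma/120$ for randomized algorithms (Theorem 4.1). Using the classical algorithm when $\gamma>1/2$, we conclude that the optimal ratio is $1+\Theta((1-\beta)\gamma)$ for all $c$, $\varepsilon$, and $\beta$ (Corollary 5.7). These results address four of the five closing questions of Zhu et al.:

- The ratio can approach $1$ unconditionally.
- There is a matching lower bound for algorithms with a sample.
- For fixed $\varepsilon<1$ and $\beta<1$, the ratio can approach $1$ only if $c\to0$.
- Randomization can reduce the excess over $1$ by at most a constant factor.

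The algorithm is simple. When an uncovered trip arrives, it pretends that this trip was sampled, and does what is optimal for the rest of the scaled sample. The analysis exposes the sample backward in time, which makes the sampling errors a martingale and avoids any union bound over solutions. The same proof handles several card types, as well as samples drawn from independent historical data (Section 5.2).

## 2. Related Work

**Rent-or-Buy Problems.** Fleischer (2001) proved the tight deterministic ratio $2-\beta$ for the Bahncard problem, and Karlin et al. (2003) attained the tight randomized ratio $e/(e-1+\beta)$. In the parking permit problem, which has $K$ card types, the optimal deterministic and randomized ratios are of order $K$ and $\log K$ (Meyerson, 2005; Coester & Turoczy, 2026).

**Rent-or-Buy with Predictions.** Purohit et al. (2018) began the study of ski rental with a predicted horizon. Bahncard algorithms with predictions appear in Bamas et al. (2020), Drygala et al. (2023), and Zhao et al. (2024). Cardas et al. (2026) study ski rental with a stochastic signal. Banerjee et al. (2026) also combine ski rental with sampling, but there the subsample is the input itself and is not advice.

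The closest work is Zhu et al. (2026), whose model we adopt. They show that following an optimal solution for the scaled sample can be arbitrarily bad, because that solution may place its gaps exactly where trips were missed. Their algorithms repair one such solution. Ours uses the optimal *values* of all suffixes of the sample.

**Online Algorithms with a Sample.** The model goes back to Kaplan et al. (2020; 2022). Hebbar et al. (2026) obtain tight bounds for set cover and facility location. Faw et al. (2026) obtain ratios close to $1$ for allocation problems in which every budget is large compared with the effect of one decision. That condition fails here, since one card fully covers a trip.

Several of our ingredients have precedents. Treating an arriving request as if it belonged to the sample is an idea used by Kaplan et al. (2020; 2022) and Faw et al. (2026). Lemma 5.2 uses deferred decisions, as in the sampling lemma of Karger et al. (1995). The resulting factor $1/\varepsilon$ resembles the backup-cost bound of Gupta et al. (2024). Lemma 5.5 is a form of Doob's upcrossing inequality, and the lower bound uses Le Cam's two-point method.

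## 3. Problem Definition

An instance $\mathcal I$ is a multiset of trips $(c_i,t_i)$, $i\in[n]$, with times $0<t_1\le\dots\le t_n$ and fares $0<c_i\le c\le1$. Simultaneous trips are indexed in an arbitrary fixed order. The trips at time $t$ are revealed at time $t$, and the algorithm may then buy a card. A card bought at time $t$ costs $1$ and covers every trip in $[t,t+1]$. A covered trip costs $\beta c_i$ and an uncovered trip costs $c_i$. We assume $0\le\beta<1$, since cards are useless when $\beta=1$.

**The Sample.** Fix $\varepsilon\in(0,1]$, and let $X_1,\dots,X_n$ be independent Bernoulli variables with mean $\varepsilon$. The algorithm knows $\varepsilon$ and $\beta$, and receives the multiset $\{(c_i,t_i):X_i=1\}$ in advance. Indices are not disclosed.

**Competitive Ratio.** Let $\mathrm{ALG}$ be the total cost of the algorithm, and let $\mathrm{OPT}$ be the offline optimal cost. The algorithm is $\rho$-competitive if $\mathbb E[\mathrm{ALG}]\le\rho\cdot\mathrm{OPT}+b$ on every instance, where $b$ does not depend on the instance. It is *strictly* $\rho$-competitive if this holds with $b=0$.

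**Reduced Cost.** The *weight* of trip $i$ is $w_i=(1-\beta)c_i$, and its *sample weight* is $\hat w_i=X_iw_i/\varepsilon$. We write
$$w=(1-\beta)c,\qquad v=\frac{(1-\varepsilon)w}{\varepsilon},\qquad\text{so that}\qquad \gamma=\min\{1-\varepsilon,\,2\sqrt v\}.$$
The *reduced cost* of a solution is its number of cards plus the weight of its uncovered trips. Let $\mathrm{ALG}_0$ and $\mathrm{OPT}_0$ be the reduced costs of the algorithm and of the optimum. With $c(\mathcal I)=\sum_ic_i$, the total cost of any solution is its reduced cost plus $\beta c(\mathcal I)$.

Buying no card shows that $\mathrm{OPT}_0\le(1-\beta)c(\mathcal I)$. Hence $\mathrm{OPT}\ge\mathrm{OPT}_0+\frac{\beta}{1-\beta}\mathrm{OPT}_0$, and we obtain
$$\mathrm{ALG}-\mathrm{OPT}=\mathrm{ALG}_0-\mathrm{OPT}_0,\qquad \mathrm{OPT}_0\le(1-\beta)\,\mathrm{OPT}. \tag{2}$$

**Spans.** A *span* is a set of consecutive indices. For a sequence $(x_i)$ and a set $P\subseteq[n]$, we write $x(P)=\sum_{i\in P}x_i$.

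## 4. Warm-Up: What a Sample Cannot Do for Ski Rental

Ski rental already shows what accuracy one can hope for. Take $\beta=0$, and suppose that all trips fit within the lifetime of one card. If there are about $1/c$ trips of fare $c$, the scaled sample estimates their total fare with standard deviation about $\sqrt v$. It should therefore be hard to distinguish a total of $1-\sqrt v$ from a total of $1+\sqrt v$. These two totals call for different decisions.

An online algorithm also sees the times of the trips, and can learn by waiting. We remove both advantages by giving the two instances a common first half and placing their remaining trips at random times. Repeating the construction yields the following theorem, which is proved in Appendix B.

**Theorem 4.1.** *For all $c,\varepsilon\in(0,1]$ and $\beta\in[0,1)$, every $\rho$-competitive randomized algorithm satisfies*
$$\rho\ \ge\ 1+\frac{(1-\beta)\gamma}{120}.$$
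*This holds even on instances whose trips have distinct times and a common fare in $[2c/5,c]$.*

## 5. Bahncard with a Sample

### 5.1. Algorithm 5.1: An Unconditionally Near-Optimal Algorithm

Let $F(t)$ be the optimal reduced cost of the trips strictly after time $t$, computed with the sample weights $\hat w_i$. Let
$$B(t)=1+F(t+1)$$
be the corresponding cost if a card is bought at time $t$. Finally, let $\hat W(t)$ be the total sample weight at time $t$. All three functions are determined by the sample.

---

**Algorithm 5.1**

**Offline Phase.** Compute the step function $F$.

**Online Phase.** At each time $t$ at which a trip occurs and no card is valid:

1. Let $u$ be the largest weight of an unsampled trip at time $t$, or $0$ if there is none.
2. Buy a card if and only if
$$\hat W(t)+u/\varepsilon+F(t)\ \ge\ B(t). \tag{3}$$

---

The value $u$ is found by removing the multiset of sampled trips at time $t$ from the multiset of actual trips at time $t$. If trip $i$ is the only trip at its time, then $\hat W(t_i)+u/\varepsilon=w_i/\varepsilon$ whether or not it was sampled. The rule then becomes
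$$w_i/\varepsilon+F(t_i)\ \ge\ B(t_i). \tag{4}$$

**Analysis.** The algorithm has the following guarantee.

**Theorem 5.1.** *Algorithm 5.1 is deterministic, does not need to know $c$, and uses $O(n\log n)$ operations. On every instance,*
$$\mathbb E[\mathrm{ALG}]\ \le\ \Big(1+(1-\beta)\frac{\gamma}{1-\gamma}\Big)\cdot\mathrm{OPT},$$
*where $\gamma$ is given by (1). If the trip times are distinct, the constant $2$ in (1) can be replaced by $\sqrt2$.*

The proof has three steps. We first assign a marginal value to every trip, sampled or not. We then express the payments of the algorithm in terms of these values. Finally, we bound the resulting sum in two ways, one for each term of $\gamma$.

Let $V_i$ be the optimal reduced cost of trips $i,\dots,n$ under the sample weights, and let $V_{n+1}=0$. Then
$$V_i=\min\{\hat w_i+V_{i+1},\ B(t_i)\}. \tag{5}$$
Indeed, both terms are upper bounds on $V_i$: we can use an optimal solution for trips $i+1,\dots,n$, or buy a card at $t_i$. Conversely, a solution that leaves $i$ uncovered costs at least $\hat w_i+V_{i+1}$. A solution that covers $i$ has a card that expires by $t_i+1$, so it costs at least $B(t_i)$.

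Define
$$s_i=B(t_i)-V_{i+1},\qquad a_i=\min\{w_i/\varepsilon,\ s_i\},\qquad H=\varepsilon\sum_{i=1}^n\mathbb E[a_i].$$
Thus $a_i$ is the amount by which trip $i$ would raise the optimum of the later trips if it were sampled.

**Lemma 5.2.** *Each $a_i$ is a function of $X_{i+1},\dots,X_n$ and lies in $[0,w/\varepsilon]$. Moreover,*
$$V_i-V_{i+1}=X_ia_i\qquad\text{and}\qquad H\le\mathrm{OPT}_0 .$$

*Proof.* Both $B(t_i)$ and $V_{i+1}$ involve only trips with index greater than $i$. Buying a card at $t_i$ is one way to serve these trips, so $s_i\ge0$. This proves the first sentence. By (5), we have $V_i-V_{i+1}=\min\{X_iw_i/\varepsilon,s_i\}=X_ia_i$.

Since $X_i$ is independent of $a_i$, summing over $i$ gives $\mathbb E[V_1]=H$. Now fix an optimal solution for $\mathcal I$. Its reduced cost under the sample weights is at least $V_1$ and has expectation $\mathrm{OPT}_0$. Hence $H\le\mathrm{OPT}_0$. $\square$

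The decisions of the algorithm partition $[n]$ into spans. If test (3) fails at time $t$, the trips at time $t$ form a *rent span*. If the algorithm buys at time $t$, the trips in $[t,t+1]$ form a *card span*. Then $\mathrm{ALG}_0$ is the number of card spans plus the total weight of the rent spans.

**Lemma 5.3.** *The following hold for every sample.*

1. *Every trip $i$ in a rent span satisfies $w_i=\varepsilon a_i$.*
2. *For every card span $P$, either $1=\sum_{i\in P}X_ia_i$, or $1\le a_j+\sum_{i\in P}X_ia_i$ for some unsampled trip $j\in P$ that occurs at the purchase time.*

*Proof.* Consider a decision at time $t$, and let $p,\dots,p'$ be the trips at that time. Note that $V_{p'+1}=F(t)$.

Suppose that (3) fails, and let $p\le i\le p'$. By (5), we have $V_{i+1}\le F(t)+\hat W(t)-\hat w_i$. Therefore
$$s_i\ \ge\ B(t)-F(t)-\hat W(t)+\hat w_i\ >\ u/\varepsilon+\hat w_i\ \ge\ w_i/\varepsilon .$$
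The last step holds because $\hat w_i=w_i/\varepsilon$ if $i$ is sampled, and $u\ge w_i$ if it is not. Hence $a_i=w_i/\varepsilon$.

Now suppose that (3) holds, and let $P$ be the resulting card span. Put $g=B(t)-V_p\ge0$. By Lemma 5.2,
$$\sum_{i\in P}X_ia_i=V_p-F(t+1)=1-g .$$
If $g=0$, we are done, so assume $g>0$. Iterating (5) from $p'$ down to $p$ gives $V_p=\min\{\hat W(t)+F(t),B(t)\}$. Since $g>0$, it follows that $V_p=\hat W(t)+F(t)$, and (3) gives $g\le u/\varepsilon$.

In particular $u>0$, so there is an unsampled trip $j$ at time $t$ with $w_j/\varepsilon\ge g$. Since $V_{j+1}\le V_p$, we also have $s_j\ge g$. Hence $a_j\ge g$. $\square$

Part 1 explains why the algorithm avoids the failure of the naïve approach. It may rent trips that the sample missed, but their weights are always among the terms $\varepsilon a_i$, whose expected sum is at most $\mathrm{OPT}_0$. The first of our two bounds is now immediate.

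**Lemma 5.4.** $\mathbb E[\mathrm{ALG}_0]\le\mathrm{OPT}_0/\varepsilon$.

*Proof.* By Lemma 5.3, the algorithm pays at most $a(P)$ on each span $P$. For a card span, this uses $X_j=0$. Hence $\mathbb E[\mathrm{ALG}_0]\le\sum_i\mathbb E[a_i]=H/\varepsilon\le\mathrm{OPT}_0/\varepsilon$. $\square$

For the second bound, we replace $X_i$ by its mean $\varepsilon$ in Lemma 5.3. The difficulty is that the card spans depend on the sample. The next lemma controls the error on all families of spans at once, at a price of $\lambda$ per span. Its short proof is in Appendix A.1.

**Lemma 5.5.** *Let $\mathcal G_0\supseteq\dots\supseteq\mathcal G_n$ be $\sigma$-fields. Let $\zeta_1,\dots,\zeta_n$ be bounded random variables such that $\zeta_i$ is $\mathcal G_{i-1}$-measurable and $\mathbb E[\zeta_i\mid\mathcal G_i]=0$. For $\lambda>0$, let*
$$M_\lambda=\max_{\mathcal Q}\sum_{Q\in\mathcal Q}\big(\zeta(Q)-\lambda\big),$$
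*where $\mathcal Q$ ranges over all families of disjoint spans, including the empty family. Then*
$$\mathbb E[M_\lambda]\le\frac1{2\lambda}\sum_{i=1}^n\mathbb E[\zeta_i^2].$$

**Lemma 5.6.** *If $0<2\sqrt v<1$, then $\mathbb E[\mathrm{ALG}_0]\le\mathrm{OPT}_0/(1-2\sqrt v)$. If the trip times are distinct, the same statement holds with $\sqrt{2v}$ in place of $2\sqrt v$.*

*Proof.* Let $\zeta_i=(X_i-\varepsilon)a_i$, and let $\mathcal G_i$ be generated by $X_{i+1},\dots,X_n$. By Lemma 5.2, the hypotheses of Lemma 5.5 hold, and
$$\sum_i\mathbb E[\zeta_i^2]=\varepsilon(1-\varepsilon)\sum_i\mathbb E[a_i^2]\le\varepsilon(1-\varepsilon)\cdot\frac w\varepsilon\sum_i\mathbb E[a_i]=vH. \tag{6}$$

On a rent span $P$, the algorithm pays $\varepsilon a(P)$. On a card span $P$, the first case of Lemma 5.3 reads $1=\varepsilon a(P)+\zeta(P)$. In the second case, $\zeta_j=-\varepsilon a_j$, so
$$1\ \le\ \varepsilon a(P)+\zeta(P\setminus\{j\})+(1-\varepsilon)a_j\ \le\ \varepsilon a(P)+\zeta(P\setminus\{j\})+v. \tag{7}$$
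The set $P\setminus\{j\}$ is a union of at most $h=2$ disjoint spans. If the times are distinct, then $j$ is the first index of $P$, and we may take $h=1$.

Let $k$ be the number of cards bought. Summing over all rent and card spans, the $\zeta$-terms range over at most $hk$ disjoint spans. Therefore, for every $\lambda>0$,
$$\mathrm{ALG}_0\ \le\ \varepsilon\sum_ia_i+M_\lambda+(h\lambda+v)k .$$
We now use $k\le\mathrm{ALG}_0$ and take expectations. By Lemma 5.5, (6), and $H\le\mathrm{OPT}_0$,
$$(1-h\lambda-v)\,\mathbb E[\mathrm{ALG}_0]\ \le\ \Big(1+\frac v{2\lambda}\Big)\mathrm{OPT}_0 . \tag{8}$$

For $h=2$, choose $\lambda=\sqrt v/2$. The factor on the right is $1+\sqrt v$, and the factor on the left is $1-\sqrt v-v\ge(1+\sqrt v)(1-2\sqrt v)$.

For $h=1$, choose $\lambda=\sqrt{v/2}$. The factor on the right is $1+\lambda$, and the factor on the left is $1-\lambda-2\lambda^2=(1+\lambda)(1-\sqrt{2v})$. $\square$

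*Proof of Theorem 5.1.* If $\gamma=1-\varepsilon$, apply Lemma 5.4. Otherwise $0<\gamma=2\sqrt v<1$, and we apply Lemma 5.6. In both cases $\mathbb E[\mathrm{ALG}_0]\le\mathrm{OPT}_0/(1-\gamma)$, so (2) gives
$$\mathbb E[\mathrm{ALG}]-\mathrm{OPT}\le\frac{\gamma}{1-\gamma}\,\mathrm{OPT}_0\le(1-\beta)\frac{\gamma}{1-\gamma}\,\mathrm{OPT}.$$
For distinct times, use the second part of Lemma 5.6 in the same way.

The function $F$ changes only at sampled times. It is computed by applying (5) to the sampled trips from last to first. Each evaluation of $F$ is a binary search, and the multiset differences are computed by sorting. This gives the running time. $\square$

Let $\rho_{\rm det}$ and $\rho_{\rm rand}$ be the infima of the competitive ratios of deterministic and randomized algorithms, for given $c$, $\varepsilon$, and $\beta$.

**Corollary 5.7.** *For all $c,\varepsilon\in(0,1]$ and $\beta\in[0,1)$,*
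$$1+\frac{(1-\beta)\gamma}{120}\ \le\ \rho_{\rm rand}\ \le\ \rho_{\rm det}\ \le\ 1+2(1-\beta)\gamma .$$
*In particular, for fixed $\beta$, both ratios tend to $1$ if and only if $c(1-\varepsilon)/\varepsilon\to0$.*

*Proof.* The lower bound is Theorem 4.1. For $\gamma\le1/2$, the upper bound follows from Theorem 5.1. For $\gamma>1/2$, use the deterministic $(2-\beta)$-competitive algorithm of Fleischer (2001), which ignores the sample, and note that $2-\beta\le1+2(1-\beta)\gamma$.

For the last claim, $v\to0$ implies $\gamma\to0$. Conversely, either $v=\gamma^2/4$, or $\gamma=1-\varepsilon$ and $v\le\gamma/(1-\gamma)$. So $\gamma\to0$ implies $v\to0$. $\square$

### 5.2. Extensions: Several Card Types and Historical Samples

Both theorems in this subsection are proved in Appendix C.

**Several Card Types.** Suppose that there are $K$ card types with a common discount factor $\beta$. Type $\kappa$ has price $C_\kappa\ge1$ and duration $D_\kappa$. Compute $F$ with all types available, and redefine
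$$B(t)=\min_\kappa\{C_\kappa+F(t+D_\kappa)\}.$$
When (3) holds, buy a type that attains this minimum.

**Theorem 5.8.** *With this change, the bounds on $\mathbb E[\mathrm{ALG}]$ in Theorem 5.1 hold for every $K$.*

**Historical Samples.** A sample obtained from past data need not be a subset of the actual trips. We model this by an independent-sampling version of the preview model of Faw et al. (2026). Fix unknown times $t_1<\dots<t_n$ and unknown distributions $\mathcal D_i$ on $[0,c]$, where a fare of $0$ means that no trip occurs. The actual fare is $c_i\sim\mathcal D_i$. If $X_i=1$, the sample shows a separate draw $c_i'\sim\mathcal D_i$ at time $t_i$. All these variables are independent. The algorithm computes $F$ from the scaled sample and applies rule (4) to each uncovered trip.

**Theorem 5.9.** *If $\gamma':=2\sqrt{(1-\beta)c/\varepsilon}<1$, then in this model*
$$\mathbb E[\mathrm{ALG}]\le\Big(1+(1-\beta)\frac{\gamma'}{1-\gamma'}\Big)\,\mathbb E[\mathrm{OPT}].$$

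## 6. Closing Remarks

We have determined the optimal competitive ratio for the Bahncard problem with a sample, up to a universal constant factor in its excess over $1$. Several questions remain open.

1. What is the exact constant in front of $\sqrt v$ as $v\to0$?
2. What are the exact optimal ratios when $c/\varepsilon$ is a constant?
3. Our guarantees assume an unbiased sample. How do they degrade under the adversarial corruptions of Hebbar et al. (2026)?
4. Does a similar result hold for TCP acknowledgment? This is the one question of Zhu et al. (2026) that we do not address.

## References

Argue, C. J., Frieze, A., Gupta, A., and Seiler, C. Learning from a sample in online algorithms. *NeurIPS*, 2022.

Bamas, É., Maggiori, A., and Svensson, O. The primal-dual method for learning augmented algorithms. *NeurIPS*, 2020.

Banerjee, S., Jiang, T., and Munagala, K. Beyond worst-case online algorithms via input subsampling. arXiv:2611.15711, 2026.

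Cardas, T., Perotin, L., and Simon, B. Ski rental with uniform stochastic signals. arXiv:2610.26214, 2026.

Coester, C. and Turoczy, A. Primal-dual online algorithms for the parking permit problem. arXiv:2607.08262, 2026.

Drygala, M., Nagarajan, S. G., and Svensson, O. Online algorithms with costly predictions. *AISTATS*, 2023.

Faw, M., Singla, S., and Wang, Y. Online allocation using few samples. arXiv:2609.17343, 2026.

Fleischer, R. On the Bahncard problem. *Theoretical Computer Science*, 268(1), 2001.

Gupta, A., Kehne, G., and Levin, R. Set covering with our eyes wide shut. *SODA*, 2024.

Hebbar, A., Kumar, R., Levin, R., Naor, J., and Panigrahi, D. Online algorithms with a sample: Tight bounds and adversarial robustness. arXiv:2609.21889, 2026.

Kaplan, H., Naori, D., and Raz, D. Competitive analysis with a sample and the secretary problem. *SODA*, 2020.

Kaplan, H., Naori, D., and Raz, D. Online weighted matching with a sample. *SODA*, 2022.

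Karger, D. R., Klein, P. N., and Tarjan, R. E. A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM*, 42(2), 1995.

Karlin, A. R., Kenyon, C., and Randall, D. Dynamic TCP acknowledgment and other stories about $e/(e-1)$. *Algorithmica*, 36(3), 2003.

Łochowski, R. M. and Miłoś, P. On truncated variation, upward truncated variation and downward truncated variation for diffusions. arXiv:1109.0043, 2011.

Meyerson, A. The parking permit problem. *FOCS*, 2005.

Miłoś, P. Exact representation of truncated variation of Brownian motion. arXiv:1311.2415, 2013.

Purohit, M., Svitkina, Z., and Kumar, R. Improving online algorithms via ML predictions. *NeurIPS*, 2018.

Zhao, H., Tang, X., Chen, P., and Deng, S. Learning-augmented algorithms for the Bahncard problem. *NeurIPS*, 2024.

Zhu, D., Gollapudi, S., and Panigrahi, D. Learning-augmented rent-or-buy with a sample. *ICML*, 2026.

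## A. Standard Results

### A.1. Proof of Lemma 5.5

The variable $M_\lambda$ is known as the upward truncated variation (see Łochowski & Miłoś, 2011). Its connection with reflected paths is also known (see Miłoś, 2013). We give a direct proof of the bound that we need.

Set $Z_{n+1}=0$. For $i=n,\dots,1$, define
$$Y_i=Z_{i+1}+\zeta_i,\qquad Z_i=\min\{\lambda,\max\{0,Y_i\}\},\qquad R_i=\max\{0,Y_i-\lambda\}.$$
Since $Z_i+R_i=\max\{0,Y_i\}\ge Y_i$, we have $\zeta_i\le Z_i-Z_{i+1}+R_i$. Summing over a span $Q$, and using $Z_i\in[0,\lambda]$, gives $\zeta(Q)\le\lambda+R(Q)$. Hence $M_\lambda\le\sum_iR_i$.

Next, $Y_i^2\ge Z_i^2+2\lambda R_i$. Indeed, if $Y_i\le\lambda$, then $R_i=0$ and $|Z_i|\le|Y_i|$. If $Y_i>\lambda$, then $Z_i=\lambda$ and $Y_i=\lambda+R_i$.

Since $Z_{i+1}$ is $\mathcal G_i$-measurable, we have $\mathbb E[Y_i^2]=\mathbb E[Z_{i+1}^2]+\mathbb E[\zeta_i^2]$. Therefore
$$2\lambda\,\mathbb E[R_i]\le\mathbb E[Z_{i+1}^2]-\mathbb E[Z_i^2]+\mathbb E[\zeta_i^2].$$
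Summing over $i$ completes the proof. $\square$

### A.2. Distance Between Binomial Distributions

Let $0<\varepsilon<1$ and $q=1-\varepsilon$. Write $P_N$ for the mass function of $\mathrm{Binom}(N,\varepsilon)$, and $d_{\rm TV}$ for total variation distance.

**Lemma A.1.** *For all integers $m,d\ge1$, we have $d_{\rm TV}(P_m,P_{m+d})\le\frac23\,d\sqrt{\varepsilon/(mq)}$.*

*Proof.* We have $P_{N+1}(j)-P_N(j)=\varepsilon(P_N(j-1)-P_N(j))$. Since $P_N$ is unimodal, it follows that $d_{\rm TV}(P_N,P_{N+1})=\varepsilon\max_jP_N(j)$.

For $|y|\le\pi$,
$$|q+\varepsilon e^{\mathrm iy}|^2=1-4q\varepsilon\sin^2(y/2)\le e^{-4q\varepsilon y^2/\pi^2}.$$
Fourier inversion then gives
$$\max_jP_N(j)\le\frac1{2\pi}\int_{\mathbb R}e^{-2Nq\varepsilon y^2/\pi^2}\,dy=\sqrt{\frac{\pi}{8Nq\varepsilon}}\le\frac{2}{3\sqrt{Nq\varepsilon}}.$$
The lemma follows from the triangle inequality over $N=m,\dots,m+d-1$. $\square$

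## B. Proof of Theorem 4.1

The claim is trivial for $\varepsilon=1$, so assume that $q=1-\varepsilon>0$.

**Parameters.** Let $m=\lceil1/(2w)\rceil$. Since $w\le1$, we have $1/(2w)\le m\le1/w$. Put
$$r=\sqrt{mq/\varepsilon},\qquad d=\begin{cases}1&\text{if }r<1,\\ \min\{m,\lfloor r\rfloor\}&\text{if }r\ge1,\end{cases}\qquad \theta=\sum_j\min\{P_m(j),P_{m+d}(j)\}.$$
Note that $1\le d\le m$ and $\theta=1-d_{\rm TV}(P_m,P_{m+d})$.

**Lemma B.1.** $d\theta\ge m\gamma/12$.

*Proof.* Suppose that $r\ge1$. Since $d\le r$, Lemma A.1 gives $\theta\ge1/3$. Also $r/m=\sqrt{q/(m\varepsilon)}\ge\sqrt v\ge\gamma/2$. Hence $d\ge\min\{m,r/2\}\ge m\gamma/4$, as required.

Suppose that $r<1$. Then $d=1$ and $mq<\varepsilon$, so $(m+1)q<1$. For $0\le j\le m$,
$$\frac{P_{m+1}(j)}{P_m(j)}=\frac{(m+1)q}{m+1-j}<1 .$$
Therefore $\theta=1-\varepsilon^{m+1}\ge1-e^{-(m+1)q}\ge(m+1)q/2\ge m\gamma/2$. $\square$

**The Random Instance.** Every trip has weight $x=2/(4m+d)$. Since $2w/5\le x\le w$, the common fare $x/(1-\beta)$ lies in $[2c/5,c]$.

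The instance consists of $L$ independent blocks. Block $\ell\in[L]$ is *light* or *heavy* with equal probability, and contains two groups of trips:

- There are $m$ *early* trips at fixed distinct times in $(3\ell,3\ell+\frac12)$.
- There are $m$ *late* trips if the block is light, and $m+d$ if it is heavy. Their times are independent and uniform in $(3\ell+\frac12,3\ell+1)$.

All times are distinct almost surely. Let $\delta=d/(4m+d)\ge d/(5m)$. A light block has total weight $1-\delta$, and a heavy block has total weight $1+\delta$. In both cases, the late trips weigh at most $2mx\le1$ in total.

A card that covers a trip of block $\ell$ must be bought in $(3\ell-1,3\ell+1)$. These intervals are disjoint, so we can account for each block separately. The optimal reduced cost is $1-\delta$ on a light block and $1$ on a heavy block.

**The Loss on One Block.** Fix an algorithm, and let $E$ be the event that it buys a card in $(3\ell-1,3\ell+\frac12]$.

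If the block is light and $E$ occurs, the reduced cost on the block is at least $1$. If the block is heavy and $E$ does not occur, all early trips are uncovered, so the reduced cost is at least
$$mx+\min\{1,(m+d)x\}=1+\delta.$$
In either case, the algorithm pays at least $\delta$ more than the optimum on this block.

Let $N$ be the number of sampled late trips in the block. It has law $P_m$ if the block is light, and $P_{m+d}$ if it is heavy. The event $E$ is determined by the sample, the trips up to time $3\ell+\frac12$, and the random bits of the algorithm. Given $N=j$, the joint law of this information does not depend on the type of the block. This is because the sampled late times are then $j$ independent uniform points, and all the other information is independent of the type and of the late trips of this block.

Hence $\pi_j=\mathbb P[E\mid N=j,\text{ type}]$ is the same for both types, whenever both can produce $N=j$. The expected excess cost on the block is therefore at least
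$$\frac\delta2\sum_j\big(P_m(j)\pi_j+P_{m+d}(j)(1-\pi_j)\big)\ \ge\ \frac{\delta\theta}2\ \ge\ \frac{d\theta}{10m}\ \ge\ \frac\gamma{120},$$
where the last step is Lemma B.1.

**Conclusion.** Summing over the blocks and using (2), we get $\mathbb E[\mathrm{ALG}-\mathrm{OPT}]\ge L\gamma/120$. Each block has expected total fare $1/(1-\beta)$, so $\mathbb E[\mathrm{OPT}]\le L/(1-\beta)$.

Suppose that the algorithm is $\rho$-competitive with additive constant $b$. We may assume $\rho\ge1$. Averaging its guarantee over the random instance gives
$$\frac{(\rho-1)L}{1-\beta}+b\ \ge\ \frac{L\gamma}{120}.$$
Letting $L\to\infty$ proves the theorem. $\square$

## C. Proofs of Theorems 5.8 and 5.9

*Proof of Theorem 5.8.* In the reduced cost, replace the number of cards by their total price. Then (2) is unchanged. Recurrence (5) holds with the new $B$, because a solution that covers trip $i$ with a card of type $\kappa$ costs at least $C_\kappa+F(t_i+D_\kappa)\ge B(t_i)$. The value $B(t_i)$ still depends only on $X_{i+1},\dots,X_n$, and it is still at least $V_{i+1}$. So Lemma 5.2 holds.

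If type $\kappa$ is bought at time $t$, let its card span $P$ consist of the trips in $[t,t+D_\kappa]$. Since $B(t)=C_\kappa+F(t+D_\kappa)$, we have
$$\sum_{i\in P}X_ia_i=V_p-F(t+D_\kappa)=C_\kappa-g,$$
where $p$ and $g=B(t)-V_p$ are as in the proof of Lemma 5.3. The rest of that proof is unchanged. Thus Lemma 5.3 and (7) hold with $C_\kappa$ in place of the price $1$.

The only other property of the prices used in Lemmas 5.4 and 5.6 is $k\le\mathrm{ALG}_0$. This holds because every price is at least $1$. $\square$

*Proof of Theorem 5.9.* Let $w_i'=(1-\beta)c_i'$, so that the sample weights are $\hat w_i=X_iw_i'/\varepsilon$. Define $V_i$, $s_i$, $a_i$, and $H$ as before, and put $a_i'=\min\{w_i'/\varepsilon,s_i\}$. Since the times are distinct, $s_i=B(t_i)-F(t_i)$. Recurrence (5) gives $V_i-V_{i+1}=X_ia_i'$.

Let $\mathcal G_i$ be generated by $(X_l,c_l,c_l')$ for $l>i$. Given $\mathcal G_i$, the variables $X_i,a_i,a_i'$ are independent, and $a_i$ has the same law as $a_i'$. Hence $H=\mathbb E[V_1]$. Conditioning on $(c_i')_i$ and using an optimal solution for those fares shows that $\mathbb E[V_1]\le\mathbb E[\mathrm{OPT}_0]$.

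Put $\zeta_i=X_ia_i'-\varepsilon a_i$ and $v'=2w/\varepsilon$. Then $\mathbb E[\zeta_i\mid\mathcal G_i]=0$. Since $\zeta_i$ is a difference of two nonnegative terms,
$$\sum_i\mathbb E[\zeta_i^2]\le(\varepsilon+\varepsilon^2)\sum_i\mathbb E[a_i^2]\le v'H .$$

Every uncovered index $i$ has either $w_i=0$ or $w_i/\varepsilon<s_i$, so $w_i=\varepsilon a_i$. If a card is bought at trip $p$ and has span $P$, then (4) gives $a_p=s_p$. Therefore
$$1=a_p+\sum_{i\in P\setminus\{p\}}X_ia_i'=\varepsilon a(P)+\zeta(P\setminus\{p\})+(1-\varepsilon)a_p\le\varepsilon a(P)+\zeta(P\setminus\{p\})+v'.$$

These are the bounds (6) and (7) with $v'$ in place of $v$ and with $h=1$. So (8) holds with $v'$ and $\mathbb E[\mathrm{OPT}_0]$. Choosing $\lambda=\sqrt{v'/2}$ gives
$$\mathbb E[\mathrm{ALG}_0]\le\frac{\mathbb E[\mathrm{OPT}_0]}{1-\sqrt{2v'}}=\frac{\mathbb E[\mathrm{OPT}_0]}{1-\gamma'}.$$
The theorem now follows from (2). $\square$
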